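# Trimming as Projection: A Short Proof of Edge Recovery with Dense Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden variables that act on many observed ones obscure the causal graph among the latter. The Deconfounded Score method of Bellot and van der Schaar caps the singular values of the data and then minimizes a lasso score over directed acyclic graphs. Its main theorem states that no true edge is lost. We give a short proof from one standard Gaussian deviation inequality and linear algebra. Capping the singular values is nearly the same as regressing out the hidden variables, and two comparisons of scores then complete the argument. The original statement does not specify its constants. We prove it with constants that depend on the weighted graph, make that dependence explicit, and show that it is false with constants uniform over graphs.

## 1 Introduction

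Causal discovery is difficult when the measured variables share causes that were never recorded. If those causes are few and their influence is widespread, they dominate the leading singular directions of the data, and one may hope to remove them before fitting a graph.

Bellot and van der Schaar [1] develop this idea for the linear Gaussian model
$$\mathbf X=\mathbf XW+\mathbf HB^{\top}+\mathbf E. \tag{1}$$
Here $\mathbf X\in\mathbb R^{n\times p}$ is observed and $\mathbf H\in\mathbb R^{n\times q}$ is hidden. The matrix $W$ belongs to the set $\mathbb D$ of weighted adjacency matrices of directed acyclic graphs (DAGs). Their estimator, DECS, caps the singular values of $\mathbf X$ at their median to obtain $\tilde{\mathbf X}$, and solves
$$\widehat W\in\operatorname*{argmin}_{A\in\mathbb D}\ \frac1{2n}\|\tilde{\mathbf X}-\tilde{\mathbf X}A\|_F^2+\lambda\|A\|_1. \tag{2}$$

The target is the minimum-trace DAG $W_{\min}$, with $s$ edges, maximum in-degree $k$ and smallest absolute edge weight $\tau$. Theorem 1 of [1] assumes regularity conditions, $p\gg n$, uniqueness of $W_{\min}$, and
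$$n\gtrsim s\log p,\qquad \lambda\gtrsim\sigma\sqrt{\log p/n},\qquad \tau\gtrsim\lambda, \tag{3}$$
where $\sigma$ is the noise scale. It concludes that $\operatorname{supp}(W_{\min})\subseteq\operatorname{supp}(\widehat W)$ with probability $1-O(p^{-k})$. (The exponent is printed there without its minus sign.)

### 1.1 Contributions

The proof rests on comparing the trimmed data with the data that would have been observed without confounding. We obtain three results.

1. Trimming is close in operator norm to the projection that removes the columns of $\mathbf H$. The spectral and compatibility conditions assumed in [1] follow from this analysis.
2. The guarantee of [1], with probability $1-O(p^{-k})$, follows by exchanging columns of $\widehat W$ for columns of $W_{\min}$. Theorem 1 gives explicit conditions, and Corollary 1 puts them in the form (3).
3. Neither the constants in (3) nor the constant in $p\gg n$ can be uniform over graphs (Section 4). Some qualification of the original statement is therefore unavoidable.

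### 1.2 Related work

The only earlier argument that we know for this theorem is the one in [1]. It takes recovery of the ordering from Aragam, Amini and Zhou [2, 3], who control a large family of neighbourhood regressions uniformly. It takes the error in each regression from Ćevid, Bühlmann and Meinshausen [4], who introduced trimming. That argument treats the trimming matrix as deterministic, although it is computed from every column of the data, including each response. Our proof uses none of these results and allows for this dependence. Its one substantial external input is a general deviation inequality [5], which involves neither graphs nor confounding.

Several ideas have precedents. That leading principal components estimate hidden factors is classical [6]. Shah et al. [7] recover an unconfounded covariance by flattening singular values, and restricted eigenvalues under confounding are studied in [8, 9]. Comparing a minimizer with the truth is the usual basic inequality, used for the lasso in [10] and for DAGs in [11]. Our exchange of a single column is the neighbourhood reduction of [2]. The use of an $\ell_2$ term to obtain high confidence without increasing $\lambda$ comes from [12]. Our first counterexample is a two-point form of the $\tau^{-4}$ sample size lower bound of Daskalakis, Kandiros and Yao [13].

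## 2 Problem formulation

In (1), $W_{ij}\ne0$ denotes an edge $i\to j$. The rows of $\mathbf H$ are $N(0,I_q)$, those of $\mathbf E$ are $N(0,\Omega)$ with $\Omega$ diagonal, and all these rows are independent. If $B$ is random, we condition on it. Solving (1) gives
$$\mathbf X=\mathbf Z+\mathbf H\Gamma,\qquad \mathbf Z=\mathbf E(I-W)^{-1},\qquad \Gamma=B^{\top}(I-W)^{-1}.$$
The unconfounded data $\mathbf Z$ are independent of $\mathbf H$ and have row covariance $\Sigma=\operatorname{Cov}(X\mid H)$. We write $\|\cdot\|$ for the operator norm and $\|u\|_\Sigma^2=u^\top\Sigma u$.

**Assumption 1.** (Regularity and dense confounding.) *For a constant $L\ge1$,*
$$L^{-1}I\preceq\Sigma\preceq LI,\qquad \max_j\operatorname{Var}(X_j)\le L,\qquad \sigma_{\min}(B)^2\ge p/L.$$

The last condition is Assumption 1 of [1]. The first two restate the standing hypotheses of Theorem 1 of [4], which [1] invokes. They make the noise scale of constant order, so we absorb $\sigma$ into the constants. Throughout, $C$ and $c$ denote positive constants that depend only on $L$.

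Since $(I-W)^\top\Sigma(I-W)=\Omega\preceq LI$, we have $\|I-W\|\le L$. Hence
$$\sigma_{\min}(\Gamma)^2\ge p/L^3,\qquad \max_j\|\Gamma e_j\|_2^2\le L,\qquad q\le L^4. \tag{4}$$
The last bound follows from the first two by computing $\|\Gamma\|_F^2$.

### 2.1 The challenge of an unknown ordering

For $A\in\mathbb D$ with columns $a_j$, put
$$R_j(a)=\|e_j-a\|_\Sigma^2,\qquad R(A)=\sum_jR_j(a_j).$$
Given an ordering $\pi$, let $w_j^\pi$ minimize $R_j$ among vectors supported on the predecessors of $j$. For every such vector $a$, Pythagoras' theorem gives
$$R_j(a)=R_j(w_j^\pi)+\|a-w_j^\pi\|_\Sigma^2. \tag{5}$$
Also $R_j(w^\pi_j)\le R_j(0)\le L$, so $\|e_j-w_j^\pi\|_2\le L$.

The matrices $W^\pi$ with these columns are the DAGs that represent $\Sigma$ with independent errors, and $R(W^\pi)$ is the trace of the error covariance. A *minimum-trace DAG* $W_{\min}$ minimizes $R$ among them. We write $w_j$ for its columns. It is unique and equals $W$ when the error variances are equal [14], or weakly increase along a causal ordering [15].

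We follow the main text of [1] in taking the target to be the underlying, unconfounded graph. The appendix of [1] defines $W_{\min}$ through the covariance of the trimmed data instead. Appendix B.3 shows that, on that literal definition, $n\gtrsim s\log p$ and $p\gg n$ cannot both hold.

We assume $s\ge1$, since otherwise there is nothing to prove. Let $V$ be the set of nodes that meet an edge of $W_{\min}$, and let $m=|V|\le2s$. Under $\Sigma$, each node outside $V$ is uncorrelated with all other nodes. Every $W^\pi$ is therefore supported on $V\times V$.

We measure uniqueness by the *margin*
$$\gamma=\min\left\{1,\ \min_{\pi:\,W^\pi\ne W_{\min}}\frac{R(W^\pi)-R(W_{\min})}{1+\|W^\pi-W_{\min}\|_F}\right\}. \tag{6}$$
It depends only on $\Sigma_{VV}$, and **it is positive exactly when $W_{\min}$ is unique**.

For comparison, the theory on which [1] builds assumes a relative gap $R(W^\pi)>(1+\xi)R(W_{\min})$; see [3] and display (3) of [15]. Since $R(W_{\min})\ge p/L$, such a gap implies $\gamma\ge\min\{1,c\,\xi p/\sqrt m\}$. For $m\le n\le p$, even $\xi=n^{-1/2}$ would give a margin of constant order.

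### 2.2 The challenge of a data-dependent adjustment

For $p\ge n$, let $d_1\ge\dots\ge d_n>0$ be the singular values of $\mathbf X$, let $\tilde d$ be their median, and let $U$ contain the left singular vectors. Define
$$F=U\operatorname{diag}\big(\min\{1,\tilde d/d_i\}\big)U^\top,\qquad \tilde{\mathbf X}=F\mathbf X,\qquad M=\tilde{\mathbf X}^\top\tilde{\mathbf X}/n.$$
Then $0\preceq F\preceq I$ and $\|\tilde{\mathbf X}\|=\tilde d$. Twice the score in (2) equals $\sum_jS_j(a_j)$, where
$$S_j(a)=\|e_j-a\|_M^2+2\lambda\|a\|_1.$$

The matrix $F$ depends on $\mathbf Z$, so we cannot treat $F\mathbf Z$ as Gaussian. We will compare $F$ with $Q=I-P$, where $P$ is the orthogonal projection onto the column space of $\mathbf H$. This projection is independent of $\mathbf Z$.

## 3 Analysis of the Adjusted Score

This section reduces the problem to one inequality for each column. Set
$$\delta=\sqrt{\frac{\log p}{n}},\qquad \varepsilon=\sqrt k\,\lambda+\sqrt{\frac np},\qquad \nu(u)=\delta\|u\|_1+\varepsilon\|u\|_2.$$
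The lemmas assume that
$$\lambda\ge C_0\delta,\qquad \varepsilon\le1/C_0, \tag{7}$$
where $C_0$ is sufficiently large in terms of $L$. The constants $C$ do not depend on $C_0$. Condition (7) implies $n\ge C_0k\log p$, $p\ge C_0n$, $q<n/2$ and $n^{-1/2}\le\delta\le\sqrt k\,\delta\le\varepsilon$.

### 3.1 The geometry of trimming

The only probabilistic step concerns the Gaussian matrices $\mathbf H$ and $\mathbf Z$.

**Lemma 1.** *With probability at least $1-12p^{-k}$, the following hold for all $i\le n$ and $u\in\mathbb R^p$:*

- (a) $\sigma_{\min}(\mathbf H)\ge\sqrt n/2$;
- (b) $|\sigma_i(\mathbf Z)-\sqrt{\operatorname{tr}\Sigma}\,|\le C\sqrt n$;
- (c) $\big|\|\mathbf Zu\|_2-\sqrt n\,\|u\|_\Sigma\big|\le C\sqrt n\,\nu(u)$;
- (d) $\|P\mathbf Zu\|_2\le C\sqrt n\,\nu(u)$.

*Proof.* These are four instances of one inequality; see Appendix A.1. ∎

We work on this event from now on. The rest of the proof is deterministic.

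**Lemma 2.** (Trimming is nearly a projection.) *$\|F\mathbf H\|\le C$ and $\|F-Q\|\le C\varepsilon$.*

*Proof.* The matrix $\mathbf X-\mathbf Z$ has rank at most $q<n/2$, so Weyl's inequalities give
$$\sigma_n(\mathbf Z)\le d_{n-q}\le\tilde d\le d_{q+1}\le\sigma_1(\mathbf Z). \tag{8}$$
By (b), $\sigma_1(\mathbf Z)\le C\sqrt p$ and $\sigma_n(\mathbf Z)/\sigma_1(\mathbf Z)\ge1-C\varepsilon$. Thus $F$ has $n-q$ eigenvalues in $[1-C\varepsilon,1]$.

The matrix $F\mathbf H\Gamma=\tilde{\mathbf X}-F\mathbf Z$ has norm at most $\tilde d+\sigma_1(\mathbf Z)\le C\sqrt p$. By (4), $\|F\mathbf H\|\le C$. Then (a) gives $\|FP\|\le C/\sqrt n$, and so
$$\|F-QFQ\|=\|FP+PFQ\|\le C\varepsilon.$$
By Weyl's inequality, the $n-q$ largest eigenvalues of $QFQ$ also lie in $[1-C\varepsilon,1]$. This matrix is positive semidefinite and vanishes on the range of $P$, so these are its eigenvalues on the range of $Q$. Hence $\|QFQ-Q\|\le C\varepsilon$. ∎

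### 3.2 Recovering the unconfounded covariance

**Lemma 3.** *For all $u\in\mathbb R^p$, $\big|\|u\|_M-\|u\|_\Sigma\big|\le C\nu(u)$.*

*Proof.* Write
$$\tilde{\mathbf X}u-\mathbf Zu=F\mathbf H\,\Gamma u-P\mathbf Zu+(F-Q)\mathbf Zu.$$
By Lemma 2 and (4), the first term has norm at most $C\|u\|_1$. The second is bounded by (d). By Lemma 2 and (c), the third has norm at most $C\varepsilon\sqrt n\,(\|u\|_\Sigma+\nu(u))$. Each bound is at most $C\sqrt n\,\nu(u)$. Now apply (c) and divide by $\sqrt n$. ∎

The two remaining regularity conditions listed in [1] are now automatic. The bound $\tilde d=O(\sqrt p)$ follows from (8). For compatibility, if $|J|\le k$ and $\|u\|_1\le5\|u_J\|_1$, then $\nu(u)\le6\varepsilon\|u\|_2$, and Lemma 3 gives $\|u\|_M\ge\|u\|_\Sigma/2$.

### 3.3 An inequality for each column

**Lemma 4.** *Let $\widehat W$ be any solution of (2), with columns $\hat w_j$. For every $j$,*
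$$R_j(\hat w_j)-R_j(w_j)\le S_j(\hat w_j)-S_j(w_j)+C\varepsilon\|\hat w_j-w_j\|_2.$$

*Proof.* Put $\Delta=\hat w_j-w_j$, $v=e_j-w_j$ and $D=\Sigma-M$. Expanding the squares, we must show that
$$\Delta^\top D\Delta-2\Delta^\top Dv+2\lambda(\|w_j\|_1-\|\hat w_j\|_1)\le C\varepsilon\|\Delta\|_2. \tag{9}$$
The vector $v$ has at most $k+1$ nonzero entries and $\|v\|_2\le L$, so $\nu(v)\le C\varepsilon$. By Lemma 3, $\|v\|_M$ and $\|e_j\|_M$ are at most $C$.

*Quadratic term.* Deleting the edges into $j$ preserves acyclicity, so $S_j(\hat w_j)\le S_j(0)\le C$. It follows that $\|\Delta\|_M\le C$ and $\delta\|\Delta\|_1\le C$. Lemma 3 gives $\|\Delta\|_\Sigma\le C+C\varepsilon\|\Delta\|_\Sigma$, and therefore $\|\Delta\|_\Sigma\le C$ by (7). Using $x^2-y^2\le2x(x-y)$,
$$\Delta^\top D\Delta\le2\|\Delta\|_\Sigma\big(\|\Delta\|_\Sigma-\|\Delta\|_M\big)\le C\nu(\Delta).$$

*Cross term.* Lemma 3 and $\|u\|_\Sigma\le C\nu(u)/\varepsilon$ give $|u^\top Du|\le C\nu(u)^2/\varepsilon$ for all $u$. Apply this to $u=\Delta/\nu(\Delta)\pm v/\nu(v)$ and subtract; the case $\Delta=0$ is trivial. We obtain
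$$|\Delta^\top Dv|\le C\nu(\Delta)\nu(v)/\varepsilon\le C\nu(\Delta).$$

*Penalty.* Since $w_j$ has at most $k$ nonzero entries,
$$\|w_j\|_1-\|\hat w_j\|_1\le2\sqrt k\,\|\Delta\|_2-\|\Delta\|_1.$$

The left side of (9) is thus at most $(C\delta-2\lambda)\|\Delta\|_1+C\varepsilon\|\Delta\|_2$. The first term is nonpositive by (7). ∎

### 3.4 A guarantee on the edges of $W_{\min}$

We use Lemma 4 twice. Exchanging all columns in $V$ at once shows that the estimated ordering is valid for $W_{\min}$. We can then exchange one column at a time, which bounds the error in that column.

**Theorem 1.** (No edge is missed.) *Under Assumption 1, there is a constant $C_0$, depending only on $L$, with the following property. Let $\varepsilon=\sqrt k\,\lambda+\sqrt{n/p}$, and suppose that*
$$\lambda\ge C_0\sqrt{\log p/n},\qquad \tau\ge C_0\,\varepsilon,\qquad \gamma\ge C_0\sqrt m\,\varepsilon. \tag{10}$$
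*Then, with probability at least $1-12p^{-k}$, every solution of (2) satisfies $\max_j\|\hat w_j-w_j\|_2\le C\varepsilon$ and*
$$\operatorname{supp}(W_{\min})\subseteq\operatorname{supp}(\widehat W).$$

*Proof.* The two exchanges are carried out in Appendix A.2. ∎

**Corollary 1.** (The guarantee in the form (3).) *Suppose that Assumption 1 holds and $W_{\min}$ is unique. The conclusion of Theorem 1 holds in each of the following cases.*

*(i) For a constant $C_1$ that depends only on $L$ and $\Sigma_{VV}$,*
$$p\ge C_1n,\qquad n\ge C_1s\log p,\qquad \lambda\ge C_0\sqrt{\log p/n},\qquad \tau\ge C_1\lambda.$$

*(ii) We have $p\ge n^2$, $\lambda=C_0\sqrt{\log p/n}$, and*
$$n\ge8C_0^4\,(k/\gamma^2)\,s\log p,\qquad \tau\ge2C_0\sqrt k\,\lambda.$$

*Proof.* For (i), uniqueness gives $\mu:=\min\{\tau,\gamma/\sqrt m\}>0$. Choose $C_1$ so that $\sqrt k\,\tau/C_1+C_1^{-1/2}\le\mu/C_0$. Then $\varepsilon\le\mu/C_0$, and (10) holds. For (ii), use $\varepsilon\le2\sqrt k\,\lambda$ and $m\le2s$. ∎

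Part (i) is the statement of [1], with constants that depend on the weighted graph and its error variances but not on $n$, $p$, $B$ or $\lambda$. Part (ii) has uniform constants over graphs with bounded in-degree and margin bounded below, so $s$ may grow like $n/\log p$. For example, take $s$ disjoint edges with unit weights and unit error variances. Reversing $i$ of them gives the ratio $i/(2+\sqrt{5i})$ in (6), so $\gamma>1/5$ for every $s$.

The factor $\sqrt k$ in the signal condition improves on the appendix of [1], where the corresponding condition carries the full size of the parent set.

## 4 Limits of the guarantee

This section shows that the dependence on the graph in Corollary 1(i) cannot be dropped. In both examples, Assumption 1 holds with $L=9$, and $W_{\min}=W$ is unique. The proofs are in Appendix B and are not needed for Theorem 1.

**Proposition 1.** (A margin is needed.) *Fix $K\ge1$, and let $p=n^2$ and $\lambda=K\sqrt{\log p/n}$. For large $n$ there are two models with $s=k=1$ and $\tau=K\lambda$ such that every DAG-valued estimator misses the true edge with probability at least $1/2-o(1)$ in one of them.*

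Thus (3) with uniform constants is insufficient for any method.

**Proposition 2.** (A term in $n/p$ is needed.) *For every sufficiently large integer $r$ there is a fixed weighted graph with three edges, completed by isolated nodes, with the following property. For $p=rn$ and any fixed $\lambda>0$,*
$$\mathbb P\big(\operatorname{supp}(W_{\min})\subseteq\operatorname{supp}(\widehat W)\big)\to0\qquad\text{as }n\to\infty.$$

Thus no single ratio $p/n$ is large enough for all graphs, whatever the constants in (3).

## 5 Conclusions

When $p\gg n$, trimming approximately regresses out dense confounders. This gives a single comparison between the trimmed sample covariance and the unconfounded covariance, from which the true positive guarantee of DECS follows by two exchanges of columns. The guarantee must account for the margin of identifiability and for the ratio $n/p$. We do not claim that the factors $\sqrt m$ and $\sqrt{n/p}$ in (10) are the best possible.

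# Appendix

The material is arranged in two parts.

- Section A completes the proof of the guarantee.
- Section B proves the two counterexamples and examines the alternative definition of $W_{\min}$.

## A Proofs

### A.1 Proof of Lemma 1

We use the Gaussian case of Theorem 1.1 in [5]. Let $G$ have independent $N(0,1)$ entries, let $A$ be a fixed matrix, and let $T$ be a bounded set, all of compatible dimensions. Put $\operatorname{rad}(T)=\sup_{x\in T}\|x\|_2$ and $\operatorname{width}(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is standard Gaussian. For $t\ge0$, with probability at least $1-3e^{-t}$,
$$\sup_{x\in T}\big|\|AGx\|_2-\|A\|_F\|x\|_2\big|\le C\|A\|\big(\operatorname{width}(T)+\sqrt t\,\operatorname{rad}(T)\big),$$
where $C$ is an absolute constant.

Take $t=k\log p\le n/C_0$, and write $\mathbf Z=G_0\Sigma^{1/2}$ with $G_0$ standard Gaussian. The unit sphere of $\mathbb R^d$ has width at most $\sqrt d$.

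For (a), take $G=\mathbf H$, $A=I_n$ and the unit sphere of $\mathbb R^q$. For (b), take $G=G_0^\top$, $A=\Sigma^{1/2}$ and the unit sphere of $\mathbb R^n$.

For (c) and (d), take $G=G_0$ and $T=\{\Sigma^{1/2}u:\nu(u)\le1\}$. Then
$$\operatorname{width}(T)\le\frac{\mathbb E\|\Sigma^{1/2}g\|_\infty}{\delta}\le C\sqrt n,\qquad (\sqrt t+\sqrt q)\operatorname{rad}(T)\le\frac{C\sqrt t}{\varepsilon}\le C\sqrt n.$$
By homogeneity, $A=I_n$ gives (c). Conditioning on $\mathbf H$ and taking $A=P$, for which $\|P\|_F=\sqrt q$, gives (d). A union bound over the four events finishes the proof. ∎

### A.2 Proof of Theorem 1

Since $\gamma\le1$, condition (10) implies (7) and $\sqrt m\,\varepsilon\le1$. We work on the event of Lemma 1. Let $\widehat W$ solve (2), and let $\pi$ be a topological ordering of $\widehat W$.

#### A.2.1 First step

We show that $W^\pi=W_{\min}$. In $\widehat W$, replace $\hat w_j$ by $w_j$ for every $j\in V$. No edge of the resulting graph enters $V$ from outside. A cycle would therefore lie inside $V$, where the graph is $W_{\min}$, or outside $V$, where it is a subgraph of $\widehat W$. So the graph is acyclic, and optimality gives
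$$\sum_{j\in V}\big(S_j(\hat w_j)-S_j(w_j)\big)\le0.$$
Put $x_j=\|\hat w_j-w_j^\pi\|_2$. By (5), Lemma 4 and the triangle inequality,
$$\begin{aligned}
R(W^\pi)-R(W_{\min})&\le\sum_{j\in V}\big(R_j(\hat w_j)-R_j(w_j)-x_j^2/L\big)\\
&\le\sum_{j\in V}\big(C\varepsilon x_j-x_j^2/L+C\varepsilon\|w_j^\pi-w_j\|_2\big)\\
&\le Cm\varepsilon^2+C\sqrt m\,\varepsilon\,\|W^\pi-W_{\min}\|_F\\
&\le C\sqrt m\,\varepsilon\,\big(1+\|W^\pi-W_{\min}\|_F\big).
\end{aligned}$$
If $W^\pi\ne W_{\min}$, then (6) gives $\gamma\le C\sqrt m\,\varepsilon$. This contradicts (10) once $C_0>C$.

#### A.2.2 Second step

Both $\widehat W$ and $W_{\min}$ now respect $\pi$. Replacing a single column $\hat w_j$ by $w_j$ therefore preserves acyclicity, so $S_j(\hat w_j)\le S_j(w_j)$. By (5) and Lemma 4,
$$L^{-1}\|\hat w_j-w_j\|_2^2\le R_j(\hat w_j)-R_j(w_j)\le C\varepsilon\|\hat w_j-w_j\|_2.$$
Hence $\|\hat w_j-w_j\|_2\le C\varepsilon<\tau$, and every nonzero entry of $w_j$ is nonzero in $\hat w_j$. ∎

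## B Details on the limits of the guarantee

### B.1 Proof of Proposition 1

Take $\Omega=I$, $q=1$ and $B=(0,0,1,\dots,1)^\top$. The only edge is $1\to2$ in the first model and $2\to1$ in the second, with weight $\tau=K\lambda\le1$. The other coordinates are independent of $(X_1,X_2)$ and have the same law in both models. The two covariances of $(X_1,X_2)$ are
$$\Sigma_1=\begin{pmatrix}1&\tau\\ \tau&1+\tau^2\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}1+\tau^2&\tau\\ \tau&1\end{pmatrix}.$$
Both have determinant one, and $\operatorname{tr}(\Sigma_2^{-1}\Sigma_1)=2+\tau^4$. The Kullback–Leibler divergence between the laws of the two samples is therefore $n\tau^4/2=O(\log^2n/n)$. By Pinsker's inequality their total variation distance tends to zero. A DAG cannot contain both edges, so the two success probabilities sum to at most $1+o(1)$. ∎

### B.2 Proof of Proposition 2

Take $\Omega=I$, $q=1$ and $B=(0,0,0,1,\dots,1)^\top$. Give the edges $1\to3$ and $2\to3$ weight one, and give $1\to2$ weight $w\in[0,1]$. Let $\Sigma_w$ be the covariance on $V=\{1,2,3\}$. Both $\Sigma_w$ and its inverse have trace at most $9$. We will choose $w>0$ so that trimming erases the correlation between nodes 1 and 2.

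**The limit of $M_{VV}$.** This is a standard calculation for spiked matrices; compare [17]. Let $\mathbf Y$ consist of the columns of $\mathbf X$ outside $V$. It is independent of $\mathbf X_V$ and is a rank-one perturbation of a standard Gaussian matrix.

By the Marchenko–Pastur theorem [16], the spectral distributions of $\mathbf Y\mathbf Y^\top/n$ and $\mathbf X\mathbf X^\top/n$ converge to a law $\rho$ on $[(\sqrt r-1)^2,(\sqrt r+1)^2]$. Its density is $\sqrt{4r-(x-r-1)^2}/(2\pi x)$, and its Stieltjes transform $g$ satisfies
$$zg^2+(z+1-r)g+1=0.$$
In particular, $\tilde d^{\,2}/n$ converges to the median $x_0$ of $\rho$. On the support, $|g|^2=1/x$ and $2\operatorname{Re}g=(r-1-x)/x$. The maximum principle gives $|g|\le1/(\sqrt r-1)<1/9$ everywhere.

For nonreal $z$, the Schur complement formula gives
$$\big[(\mathbf X^\top\mathbf X/n-z)^{-1}\big]_{VV}=-\frac1z\Big(I+\frac1n\mathbf X_V^\top(\mathbf Y\mathbf Y^\top/n-z)^{-1}\mathbf X_V\Big)^{-1}.$$
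Given $\mathbf Y$, the normalized quadratic forms on the right have variance $O(1/n)$. The right side therefore converges in probability to $-z^{-1}(I+g(z)\Sigma_w)^{-1}$.

For $0<t\le9$, Stieltjes inversion shows that $-1/(z(1+tg(z)))$ is the transform of a probability measure consisting of an atom at zero and the part $t\,\rho(dx)/h_t(x)$, where
$$h_t(x)=x|1+tg(x)|^2=x+t(r-1-x)+t^2.$$
Expansion at infinity shows that this measure has mean $t$. Since $M$ is obtained by capping the eigenvalues of $\mathbf X^\top\mathbf X/n$ at $\tilde d^{\,2}/n$, we get $M_{VV}\to\psi(\Sigma_w)$ in probability, with
$$\psi(t)=t-\int(x-x_0)_+\frac{t}{h_t(x)}\,\rho(dx).$$

**The choice of $w$.** Let $r\to\infty$. Uniformly for $t\in[0,9]$ and $x$ in the support,
$$x-r=O(\sqrt r),\qquad h_t(x)=r+O(\sqrt r),\qquad \frac{\partial^2}{\partial t^2}\frac t{h_t(x)}=\frac{2(x-r)}{r^2}+O(r^{-2}).$$
Under $\rho$, the bounded variable $(x-r)/\sqrt r$ converges to the semicircle law of variance one. Hence $\int(x-x_0)_+(x-r)\,\rho(dx)=(1/2+o(1))r$. It follows that $\psi(t)\to t$ and $r\psi''(t)\to-1$ uniformly. Fix $r$ so large that $\psi$ is strictly concave on $[0,9]$ and $\psi(\Sigma_1)_{12}>0$.

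At $w=0$, the matrix $\Sigma_0$ has eigenvalues $1$ and $2\pm\sqrt3$, with $(\Sigma_0)_{12}=0$ and $(\Sigma_0^2)_{12}=1$. Thus $\psi(\Sigma_0)_{12}$ is the leading coefficient of the quadratic that interpolates $\psi$ at these eigenvalues. It is negative by strict concavity. By continuity, some $w\in(0,1)$ has $\psi(\Sigma_w)_{12}=0$. For this $w$, $M_{12}\to0$ in probability.

**The missing edge.** The vector $y=(M_{i2})_{i>3}$ has norm at most $\|M\|=\tilde d^{\,2}/n=O_{\mathbb P}(1)$. Its law is invariant under orthogonal maps that fix the all-ones vector. It is therefore the sum of a constant vector and an orthogonal component with uniform direction, so $\|y\|_\infty\to0$ in probability. With probability tending to one, we thus have $\max_{i\ne2,3}|M_{i2}|<\lambda$.

On this event, suppose that $\widehat W$ contains both $1\to2$ and $2\to3$. Then $\hat w_2\ne0$, and acyclicity forces its entries 2 and 3 to vanish. Hence
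$$S_2(\hat w_2)-S_2(0)\ge2\Big(\lambda-\max_{i\ne2,3}|M_{i2}|\Big)\|\hat w_2\|_1>0.$$
Deleting the edges into node 2 would lower the score, a contradiction. ∎

### B.3 The covariance of the trimmed data

**Proposition 3.** *Under Assumption 1, if $n$ and $p/n$ are sufficiently large in terms of $L$, then every DAG that represents $\tilde\Sigma=\mathbb EM$ with independent errors has more than $n$ edges.*

*Proof.* Let $a$ be a unit leading eigenvector of $\operatorname{Cov}(X)$, with eigenvalue $\theta$. By (4), $\theta\ge cp$. Since $\theta a_j^2\le\operatorname{Var}(X_j)$, we have $a_j^2\le C/p$ for all $j$.

With probability at least $1/2$, we have simultaneously $\tilde d^{\,2}\ge cp$, $\|\mathbf Xa\|_2^2\ge n\theta/2$ and $\|\mathbf X\|_F^2\le10Lnp$. The first bound follows from (8) and the proof of Lemma 1(b) with $t=n$. The other two follow from the inequalities of Chebyshev and Markov. Since $F\succeq(\tilde d/\|\mathbf X\|_F)I$, we obtain
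$$a^\top\tilde\Sigma a\ge cp/n.$$

Now suppose that a representing DAG has at most $n$ edges. Then $\tilde\Sigma$ is diagonal outside a block $J$ of at most $2n$ nodes. Its diagonal entries are at most $L$, because $\|F\|\le1$. Also $\tilde d^{\,2}\le2\|\mathbf X\|_F^2/n$, so $\|\tilde\Sigma\|\le2Lp/n$. Therefore
$$a^\top\tilde\Sigma a\le L+\|a_J\|_2^2\,\|\tilde\Sigma\|\le C.$$
The two bounds are incompatible when $p/n$ is large. ∎
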